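# A Short Proof of the Complexity Guarantees for the Smoothed Augmented Lagrangian Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shanbhag and Fang showed that a smoothed augmented Lagrangian (AL) scheme with geometrically increasing penalties solves convex programs with nonsmooth constraints to accuracy $\varepsilon$ in $\tilde{\mathcal O}(\varepsilon^{-3/2})$ projected gradient steps, or $\tilde{\mathcal O}(\varepsilon^{-1})$ steps if the objective is strongly convex. We give a short, self-contained proof of these guarantees and of their constant-penalty counterparts. One inequality, obtained by expanding a square, bounds the multipliers and the dual gap together. The primal rates are then read off the definition of the scheme. The argument needs no Moreau envelope, proximal map, dual gradient or Slater point, and it allows a wider range of parameters. The same inequality shows that truncating the penalty inside the subproblem solver improves the two bounds to $\tilde{\mathcal O}(\varepsilon^{-1})$ and $\tilde{\mathcal O}(\varepsilon^{-1/2})$.

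**Keywords** Augmented Lagrangian · Smoothing · Nonsmooth constraints · Iteration complexity

## 1 Introduction

This paper concerns the convex program

$$\min_{x\in\mathcal X}\ \{f(x)\mid g(x)\le 0\},\tag{NSCopt}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, $g=(g_1,\dots,g_m)^\top$, and the convex functions $f,g_1,\dots,g_m$ admit smooth approximations but need not be smooth. The smoothed AL scheme (**Sm-AL**) of Zhang, Shanbhag and Fang [17] smooths these functions with a diminishing parameter $\eta_k$ and applies an accelerated gradient method to each AL subproblem. Their main result [17, Thms. 5 and 6] bounds the total number of inner steps, for convex and strongly convex $f$ and for constant and increasing penalties $\rho_k$.

> **Gap and Relevance.** The proof in [17] follows an inexact proximal point method on a dual problem that changes at every iteration. It must therefore control how the dual function, its maximizers and its proximal map depend on $\eta_k$. All of this can be avoided by comparing the iterates with one multiplier of the original problem.

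**1.1. Related work.** (a) *Augmented Lagrangian methods.* The method is due to Hestenes [6] and Powell [11]. Rockafellar [12, 13] identified it with the proximal point method on the dual, and this view underlies the analyses in [8] and [17].

The closest precursor of our argument is the work of Xu [15] on smooth constraints. His one-iteration inequality (Theorem 3 of the arXiv version) is proved by splitting the constraints into two index sets. It gives ergodic primal rates under summable errors, and at an optimal multiplier it gives a recursion for $\|\lambda_k-\lambda^*\|^2$. For last-iterate rates, Xu turns to the proximal point theory. For linear equality constraints and other stopping rules, such recursions also appear in Liu, Liu and Ma [7] and in Sujanani, Ghadimi and Wolkowicz [14].

Telescoping this distance is thus a known idea. Our observation is that a two-line version of the recursion absorbs the smoothing error and retains the dual gap, so that no second argument is needed for the dual rate or for the last iterate. Table 1 shows what is replaced.

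**Table 1** The two proofs compared

| Step | In [17] | Here |
|---|---|---|
| Bounded multipliers | Perturbation of dual functions, multiplier sets and proximal maps (Lemmas 2, 4, 5, 8, 9; Prop. 1) | Expand a square and sum (Lemmas 1, 2) |
| Dual rate | Inexact gradient ascent on a Moreau envelope (Prop. 2) | The same sum |
| Primal rates | Dual gradient bounds and smoothed saddle points (Lemma 10; Props. 3, 4; Thms. 2, 3) | The definitions, rewritten as (8) and (9) |
| Requirements | Slater point, $\sum_k\sqrt{\rho_k\eta_k}<\infty$ | KKT pair, $\sum_k\rho_k\eta_k<\infty$ |

(b) *Smoothing and acceleration.* We use the smoothing framework of Nesterov [9] and Beck and Teboulle [4]. As in [17], the inner solver is the standard accelerated method [2, 3, 10]. Our smoothness estimate and final count of steps are in substance those of [15, 17].

**1.2. Contributions.**

(i) We prove the guarantees of [17, Thms. 5 and 6] for the same scheme, under weaker assumptions (Theorem 1; Remark 1 gives the exact correspondence). Along the way, the primal rate under a constant penalty improves from $\mathcal O(K^{-1/2})$ to $\mathcal O(K^{-1})$.

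(ii) We show that a small change in the inner solver gains a factor $\varepsilon^{-1/2}$ under increasing penalties (Proposition 3). Theorem 1 does not depend on this addition.

**Organization.** Section 2 presents the scheme and the key inequality. Section 3 derives the rates and Section 4 the complexity. Section 5 concludes, and the Appendix verifies the bounds for the inner solver.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $\mathbf 1$ is the vector of ones. Vector inequalities and the positive part $[u]_+$ are componentwise. The infeasibility measure $d_-(u)\triangleq\|[u]_+\|$ is nondecreasing in each coordinate of $u$. The symbol $\tilde{\mathcal O}$ hides powers of $\ln(1/\varepsilon)$. No constant depends on $k$, $K$ or $\varepsilon$.

## 2 The Smoothed Augmented Lagrangian Framework

### 2.1 Background and Assumptions

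**Definition 1** ([4, 17]). A convex function $\phi:\mathbb R^n\to\mathbb R$ is $(\alpha,\beta)$-*smoothable* if, for each $\eta>0$, some convex function $\phi_\eta$ with an $(\alpha/\eta)$-Lipschitz gradient satisfies $\phi_\eta\le\phi\le\phi_\eta+\beta\eta$.

The following assumption is in force throughout.

**Assumption 1.** (a) The functions $f,g_1,\dots,g_m$ are $(\alpha,\beta)$-smoothable.
(b) The set $\mathcal X$ is convex and compact, with diameter at most $C_1>0$.
(c) There is a KKT pair, that is, a feasible $x^*$ and a vector $\lambda^*\ge0$ with

$$f^*\triangleq f(x^*)\le f(x)+\lambda^{*\top}g(x)\qquad\forall x\in\mathcal X.\tag{1}$$

By (1),

$$f(x)-f^*\ge-\|\lambda^*\|\,d_-(g(x))\qquad\forall x\in\mathcal X.\tag{2}$$

Upper bounds on $f(x)-f^*$ and $d_-(g(x))$ therefore also bound $|f(x)-f^*|$.

With $g_\eta\triangleq(g_{1,\eta},\dots,g_{m,\eta})^\top$, the smoothed AL function is

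$$\begin{aligned}\mathcal L_{\eta,\rho}(x,\lambda)&\triangleq\min_{v\ge0}\Big\{f_\eta(x)+\lambda^\top(g_\eta(x)+v)+\tfrac\rho2\|g_\eta(x)+v\|^2\Big\}\\&=f_\eta(x)+\frac{\|[\lambda+\rho g_\eta(x)]_+\|^2-\|\lambda\|^2}{2\rho},\end{aligned}\tag{3}$$

where the second line follows by completing the square. Define $\mathcal L_\rho$ in the same way from $f$ and $g$, and let $\mathcal D_\rho(\lambda)\triangleq\min_{x\in\mathcal X}\mathcal L_\rho(x,\lambda)$. This dual function is an infimum of affine functions of $\lambda$, so it is concave. Since $f_\eta\le f$, $g_\eta\le g$ and $g(x^*)\le0$, the second line of (3) gives

$$\min_{x\in\mathcal X}\mathcal L_{\eta,\rho}(x,\lambda)\le\mathcal D_\rho(\lambda)\le\mathcal L_\rho(x^*,\lambda)\le f^*.\tag{4}$$

### 2.2 Analysis of the Smoothed Lagrangian

The whole analysis rests on the next inequality. Let $c\triangleq\beta(1+\mathbf 1^\top\lambda^*)$.

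**Lemma 1.** *Let $x\in\mathcal X$, $\lambda\ge0$ and $\lambda^+\triangleq[\lambda+\rho g_\eta(x)]_+$. Then*

$$\mathcal L_{\eta,\rho}(x,\lambda)\ \ge\ f^*-c\eta+\frac{\|\lambda^+-\lambda^*\|^2-\|\lambda-\lambda^*\|^2}{2\rho}.\tag{6}$$

*Proof.* Expanding the squares in (3) about $\lambda^*$ gives

$$\mathcal L_{\eta,\rho}(x,\lambda)=f_\eta(x)+\lambda^{*\top}\frac{\lambda^+-\lambda}{\rho}+\frac{\|\lambda^+-\lambda^*\|^2-\|\lambda-\lambda^*\|^2}{2\rho}.$$

We have $f_\eta(x)\ge f(x)-\beta\eta$ and $(\lambda^+-\lambda)/\rho\ge g_\eta(x)\ge g(x)-\beta\eta\mathbf 1$. By (1), the first two terms therefore sum to at least $f^*-c\eta$. □

We now recall the scheme of [17].

> **Smoothed augmented Lagrangian scheme (Sm-AL).** Start from $x_1\in\mathcal X$ and $\lambda_1\ge0$. For $k=1,2,\dots$:
>
> [1] Compute an approximate minimizer $x_{k+1}\in\mathcal X$ of $h_k\triangleq\mathcal L_{\eta_k,\rho_k}(\cdot,\lambda_k)$.
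>
> [2] Set $\lambda_{k+1}=[\lambda_k+\rho_kg_{\eta_k}(x_{k+1})]_+$.

We write $\bar x_K\triangleq\frac1K\sum_{k=1}^Kx_k$ and $\bar\lambda_K\triangleq\frac1K\sum_{k=1}^K\lambda_k$. The parameters are

$$\rho_k=\rho_0\zeta^k,\qquad\eta_k=\frac{\theta}{\rho_kk^p},\qquad\text{where }\rho_0,\theta>0,\quad\zeta\ge1,\quad p>1.\tag{5}$$

Iteration $k$ is called *$A$-accurate* if

$$e_k\triangleq h_k(x_{k+1})-\min_{\mathcal X}h_k\le A\eta_k.$$

The settings of [17, Thms. 5 and 6] have $p=2+\delta$, with $\theta=\rho_0$ if $\zeta=1$ and $\theta=1$ if $\zeta>1$. In each of them the subproblem tolerance, written there as $\epsilon_k\eta_k^b$, equals $\eta_k$. This is the case $A=1$.

## 3 Rate Analysis

The results of this section hold for any subproblem solver.

### 3.1 Preliminary results

Given $A>0$, define $R,B>0$ by

$$R^2\triangleq\|\lambda_1-\lambda^*\|^2+2(A+c)\,\theta\sum_{k=1}^\infty k^{-p},\qquad B\triangleq\|\lambda^*\|+R.$$

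**Lemma 2** (Multipliers and dual gaps). *Let $K\ge0$, and suppose that iterations $1,\dots,K$ are $A$-accurate. Then $\|\lambda_{K+1}\|\le B$, and*

$$\|\lambda_{K+1}-\lambda^*\|^2+2\sum_{k=1}^K\rho_k\big(f^*-\mathcal D_{\rho_k}(\lambda_k)\big)\le\|\lambda_1-\lambda^*\|^2+2(A+c)\sum_{k=1}^K\rho_k\eta_k\le R^2.\tag{7}$$

*Proof.* By (4), $h_k(x_{k+1})\le\mathcal D_{\rho_k}(\lambda_k)+A\eta_k$. Lemma 1 at $(x_{k+1},\lambda_k)$ then gives

$$\|\lambda_{k+1}-\lambda^*\|^2+2\rho_k\big(f^*-\mathcal D_{\rho_k}(\lambda_k)\big)\le\|\lambda_k-\lambda^*\|^2+2(A+c)\rho_k\eta_k.$$

Summing over $k$ proves (7). The dual gaps are nonnegative by (4), so $\|\lambda_{K+1}-\lambda^*\|\le R$. □

An $A$-accurate iteration also satisfies

$$f(x_{k+1})-f^*\le\frac{\|\lambda_k\|^2-\|\lambda_{k+1}\|^2}{2\rho_k}+(A+\beta)\eta_k,\tag{8}$$

$$g(x_{k+1})\le\frac{\lambda_{k+1}-\lambda_k}{\rho_k}+\beta\eta_k\mathbf 1.\tag{9}$$

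Indeed, (8) is the inequality $h_k(x_{k+1})\le f^*+A\eta_k$ written out by (3), and (9) is the inequality $\lambda_{k+1}\ge\lambda_k+\rho_kg_{\eta_k}(x_{k+1})$. In each, removing the smoothing costs $\beta\eta_k$.

### 3.2 Rates under constant $\rho_k$

**Proposition 1.** *If $\zeta=1$ and all iterations are $A$-accurate, then $f^*-\mathcal D_{\rho_0}(\bar\lambda_K)$, $|f(\bar x_K)-f^*|$ and $d_-(g(\bar x_K))$ are all $\mathcal O(1/K)$.*

*Proof.* Concavity and (7) give $f^*-\mathcal D_{\rho_0}(\bar\lambda_K)\le R^2/(2\rho_0K)$. Let $S\triangleq\sum_{k\ge1}\eta_k<\infty$. Summing (8) and (9) over $k<K$ and using convexity, we obtain

$$K\big(f(\bar x_K)-f^*\big)\le f(x_1)-f^*+\frac{\|\lambda_1\|^2}{2\rho_0}+(A+\beta)S,\qquad Kg(\bar x_K)\le g(x_1)+\frac{\lambda_K}{\rho_0}+\beta S\mathbf 1.$$

The primal claims follow from $\|\lambda_K\|\le B$ and (2). □

### 3.3 Rates under increasing $\rho_k$

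**Proposition 2.** *If all iterations are $A$-accurate, then $|f(x_{k+1})-f^*|$ and $d_-(g(x_{k+1}))$ are $\mathcal O(1/\rho_k)$.*

*Proof.* Use $\eta_k\le\theta/\rho_k$, $\lambda_k\ge0$ and Lemma 2 in (8) and (9) to get

$$f(x_{k+1})-f^*\le\frac{B^2/2+(A+\beta)\theta}{\rho_k},\qquad d_-(g(x_{k+1}))\le\frac{B+\sqrt m\,\beta\theta}{\rho_k}.$$

Now apply (2). □

## 4 Overall Complexity Guarantees

### 4.1 Preliminaries

The accelerated gradient method for minimizing $h$ over $\mathcal X$ starts from $z_0=y_0\in\mathcal X$ and sets

$$y_{j+1}=\Pi_{\mathcal X}\big[z_j-\tfrac1L\nabla h(z_j)\big],\qquad z_{j+1}=y_{j+1}+\gamma_j(y_{j+1}-y_j),\tag{AG}$$

with $\gamma_j\in[0,1]$. The points $z_j$ may leave $\mathcal X$, but they remain in the compact convex set $\mathcal Y\triangleq\{2x-x':x,x'\in\mathcal X\}\supseteq\mathcal X$. We therefore establish smoothness on $\mathcal Y$.

**Lemma 3.** *Each $h_k$ is convex and differentiable. There is a constant $C_B$ such that, whenever $\|\lambda_k\|\le B$, the gradient $\nabla h_k$ is $(C_B\rho_k/\eta_k)$-Lipschitz on $\mathcal Y$ and $\max_{\mathcal X}h_k-\min_{\mathcal X}h_k\le C_B\rho_k$.*

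*Proof.* The first claim holds because $s\mapsto[s]_+^2$ is convex, nondecreasing and differentiable. For $\phi\in\{f,g_1,\dots,g_m\}$, $\eta\le\eta_1$ and any unit vector $u$,

$$\nabla\phi_\eta(x)^\top u\le\phi_\eta(x+u)-\phi_\eta(x)\le\phi(x+u)-\phi(x)+\beta\eta_1.$$

Since $\phi$ is continuous and $\mathcal Y$ is compact, a single constant $G$ bounds all these $\|\nabla\phi_\eta\|$ and $|\phi_\eta|$ on $\mathcal Y$. Next,

$$\nabla h_k=\nabla f_{\eta_k}+\sum_{i=1}^mq_i\nabla g_{i,\eta_k},\qquad q_i\triangleq[\lambda_{k,i}+\rho_kg_{i,\eta_k}]_+.$$

On $\mathcal Y$, each weight $q_i$ is $\rho_kG$-Lipschitz and lies in $[0,P]$, where $P=B+\rho_kG$. Hence, on $\mathcal Y$,

$$\|\nabla h_k\|\le(1+mP)G,\qquad\operatorname{Lip}(\nabla h_k)\le(1+mP)\frac{\alpha}{\eta_k}+m\rho_kG^2.\tag{10}$$

The remaining claims follow from $\rho_k\ge\rho_0$, $\eta_k\le\eta_1$ and the boundedness of $\mathcal X$. □

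The next lemma records the rates of (AG). Part (i) is the bound of [3]. Part (ii) is the usual linear rate with an allowance $\nu$, which we need because Definition 1 does not force a smoothing of a strongly convex function to be strongly convex. Both parts are proved in the Appendix.

**Lemma 4.** *Let $h$ be convex and differentiable, with $\nabla h$ $L$-Lipschitz on $\mathcal Y$. Let $\Delta_j\triangleq h(y_j)-\min_{\mathcal X}h$ and $M\ge1$.*

*(i) If $t_0=1$, $t_{j+1}=\frac12\big(1+\sqrt{1+4t_j^2}\big)$ and $\gamma_j=(t_j-1)/t_{j+1}$, then $\Delta_M\le2LC_1^2/M^2$.*

*(ii) Suppose that $h\le H\le h+\nu$ on $\mathcal X$, where $H$ is $\mu$-strongly convex on $\mathcal X$. If $t\triangleq\sqrt{L/\mu}\ge12$ and $\gamma_j=(t-1)/(t+1)$, then*

$$\Delta_M\le(1-1/t)^{2M/3}(\Delta_0+\mu C_1^2)+16\nu.$$

### 4.2 Complexity for convex and strongly convex $f$

In step [1], we run $M_k$ steps of (AG) on $h_k$ from $x_k$, with $L=L_k\triangleq\tilde C\rho_k/\eta_k$. For convex $f$ we use the momentum in Lemma 4(i). If $f$ is $\mu$-strongly convex on $\mathcal X$, we use the momentum in Lemma 4(ii). For an arbitrary fixed $a>0$, the respective numbers of steps are

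$$M_k=\Big\lceil\sqrt{aL_k/\eta_k}\,\Big\rceil\qquad\text{and}\qquad M_k=\left\lceil\frac{\ln(L_k/\eta_k)}{-\ln\big(1-\sqrt{\mu/L_k}\big)}\right\rceil.\tag{11}$$

**Theorem 1** (Overall complexity of **Sm-AL**). *Let Assumption 1 and (5) hold, and let $\tilde C$ be sufficiently large. There is a constant $C$ such that the following hold for all $\varepsilon\in(0,\frac12)$.*

*(a) (Constant $\rho_k$.) If $\zeta=1$ and $K=\lceil C/\varepsilon\rceil$, then $f^*-\mathcal D_{\rho_0}(\bar\lambda_K)$, $|f(\bar x_K)-f^*|$ and $d_-(g(\bar x_K))$ are at most $\varepsilon$, and*

$$\sum_{k=1}^KM_k=\begin{cases}\mathcal O\big(\varepsilon^{-(1+p)}\big),&f\text{ convex},\\ \tilde{\mathcal O}\big(\varepsilon^{-(1+p/2)}\big),&f\text{ strongly convex}.\end{cases}$$

*(b) (Geometrically increasing $\rho_k$.) If $\zeta>1$ and $K=\lceil\log_\zeta(C/\varepsilon)\rceil$, then $|f(x_K)-f^*|$ and $d_-(g(x_K))$ are at most $\varepsilon$, and*

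$$\sum_{k=1}^KM_k=\begin{cases}\tilde{\mathcal O}\big(\varepsilon^{-3/2}\big),&f\text{ convex},\\ \tilde{\mathcal O}\big(\varepsilon^{-1}\big),&f\text{ strongly convex}.\end{cases}$$

*Proof.* Set $A=2C_1^2/a$ in the convex case and $A=1+16\beta$ in the strongly convex case. This fixes $B$ and $C_B$ independently of $\tilde C$, so we may take $\tilde C\ge C_B$.

*Accuracy.* We show by induction that every iteration is $A$-accurate. If iterations $1,\dots,k-1$ are, then $\|\lambda_k\|\le B$ by Lemma 2, and Lemma 3 applies to $h_k$. In the convex case, Lemma 4(i) gives $e_k\le2L_kC_1^2/M_k^2\le A\eta_k$.

In the strongly convex case, take $\tilde C$ so large that $L_1>\max\{144\mu,\eta_1\}$. Apply Lemma 4(ii) with $H=f+(h_k-f_{\eta_k})$ and $\nu=\beta\eta_k$. By (11) and $\rho_k\eta_k\le\theta$,

$$e_k\le\Big(\frac{\eta_k^2}{\tilde C\rho_k}\Big)^{2/3}\big(C_B\rho_k+\mu C_1^2\big)+16\beta\eta_k\le\Big(\frac{\theta^{1/3}(C_B+\mu C_1^2/\rho_0)}{\tilde C^{2/3}}+16\beta\Big)\eta_k.$$

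This is at most $A\eta_k$ once $\tilde C$ exceeds a threshold independent of $k$, which completes the induction. Propositions 1 and 2 now give the stated accuracy for a sufficiently large $C$.

*Count.* For $k\le K$ we have $\ln(L_k/\eta_k)=\mathcal O(\ln(1/\varepsilon))$. By (5), (11) and $-\ln(1-s)\ge s$,

$$M_k=\mathcal O\big(\rho_k^{3/2}k^p\big)\qquad\text{and}\qquad M_k=\mathcal O\big(\rho_kk^{p/2}\ln(1/\varepsilon)\big)$$

in the convex and strongly convex cases, respectively. In (a), $\rho_k=\rho_0$ and $K=\mathcal O(1/\varepsilon)$. In (b), $\rho_k=\mathcal O(1/\varepsilon)$ and $K=\mathcal O(\ln(1/\varepsilon))$. Summing over $k\le K$ gives the four bounds. □

**Remark 1** (Correspondence with [17]). Take the parameters listed after (5), with $p=2+\delta$, and let $a=C_1$.

- Part (b) gives Theorems 5(b) and 6(b) of [17], with the same $M_k$ and the same formula for $K$.
- Part (a) gives the bound $\mathcal O(\varepsilon^{-(3+\delta)})$ of their Theorem 5(a). The dual gap is measured by $\mathcal D_{\rho_0}$, as in their Proposition 2 and Table 1. Their printed $M_k$ has $k^{2+2\delta}$ in place of $k^{2+\delta}$. The extra steps preserve accuracy and replace $\delta$ by $2\delta$ in the count, as in their proof.
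- For strongly convex $f$, part (a) gives $\tilde{\mathcal O}(\varepsilon^{-(2+\delta/2)})$, which implies the bound $\tilde{\mathcal O}(\varepsilon^{-(2+\delta)})$ in their Table 2. Their Theorem 6(a) prints $\tilde{\mathcal O}(\varepsilon^{-2})$, although its $M_k$ grows at least like $k^{1+\delta/2}$. Theorem 1 attains that printed bound with $p=2$, a value excluded by their summability assumption.

The proof only needs $e_k\le A\eta_k$ for some constant $A$. One obtains $A=1$ by taking $a=2C_1^2$ in the convex case. In the strongly convex case one obtains $A=1$ if the subproblems are themselves $\mu$-strongly convex, as [17, Thm. 4(ii)] supposes, since then $\nu=0$.

### 4.3 Complexity with a truncated penalty

The product $\rho_k/\eta_k$ in (10) comes from the bound $P=B+\rho_kG$ on the weights. At $x_{k+1}$, however, the weights are the entries of $\lambda_{k+1}$ and are at most $B$. This suggests capping them. Keep $A$ and $B$ as in the proof of Theorem 1, fix a constant $P>B$, and define

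$$\varphi(s)\triangleq\max_{0\le q\le P}\Big\{qs-\frac{q^2}2\Big\},\qquad\hat h_k\triangleq f_{\eta_k}+\frac1{\rho_k}\sum_{i=1}^m\varphi\big(\lambda_{k,i}+\rho_kg_{i,\eta_k}\big)-\frac{\|\lambda_k\|^2}{2\rho_k}.$$

Here $\varphi$ is a one-sided Huber function. Capping multipliers is familiar from safeguarded AL methods [1], and bounds of order $1/\varepsilon$ are familiar from smoothing exact penalties (cf. [9, 16]). The point of the next result is that the cap is inactive at every $x_{k+1}$, so the iterates still form a run of **Sm-AL**.

**Proposition 3.** *Let $\zeta>1$. In step [1], apply* (AG) *to $\hat h_k$ with $L_k=\tilde C/\eta_k$ and $M_k$ as in (11). For sufficiently large $\tilde C$, Theorem 1(b) holds with the bounds $\tilde{\mathcal O}(\varepsilon^{-1})$ for convex $f$ and $\tilde{\mathcal O}(\varepsilon^{-1/2})$ for strongly convex $f$.*

*Proof.* The function $\varphi$ is convex and nondecreasing, and the maximum defining it is attained at $\varphi'(s)=\min\{[s]_+,P\}$. Moreover $\varphi(s)\le\frac12[s]_+^2$, with equality for $s\le P$. Thus $\hat h_k$ is convex, $\hat h_k\le h_k$, and (10) holds for $\hat h_k$ with the constant $P$.

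Since $\rho_k\le\theta/\eta_k$, the gradient of $\hat h_k$ is uniformly bounded and $\mathcal O(1/\eta_k)$-Lipschitz on $\mathcal Y$. For large $\tilde C$, Lemma 4 therefore yields

$$\hat h_k(x_{k+1})\le\min_{\mathcal X}\hat h_k+A\eta_k\le\min_{\mathcal X}h_k+A\eta_k\le f^*+A\eta_k.\tag{12}$$

(In the strongly convex case, the first term in Lemma 4(ii) is $\tilde C^{-2/3}\mathcal O(\eta_k^{4/3})$.)

Suppose that iterations $1,\dots,k-1$ are $A$-accurate. Put $s_i=\lambda_{k,i}+\rho_kg_{i,\eta_k}(x_{k+1})$ and $q_i=\varphi'(s_i)$. As $\lambda_i^*\in[0,P]$, strong concavity of the maximand gives

$$\varphi(s_i)\ge\lambda_i^*s_i-\tfrac12(\lambda_i^*)^2+\tfrac12(q_i-\lambda_i^*)^2.$$

Summing over $i$ and using (1), we obtain the analogue of (6):

$$\hat h_k(x_{k+1})\ge f^*-c\eta_k+\frac{\|q-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2}{2\rho_k}.$$

By (12), and by (7) with $K=k-1$,

$$\|q-\lambda^*\|^2\le\|\lambda_k-\lambda^*\|^2+2(A+c)\rho_k\eta_k\le R^2.$$

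Hence $q_i\le B<P$ for all $i$, so $\hat h_k(x_{k+1})=h_k(x_{k+1})$. By (12), iteration $k$ is $A$-accurate. By induction, Proposition 2 applies.

Finally, $1/\eta_k=\tilde{\mathcal O}(1/\varepsilon)$ for $k\le K=\mathcal O(\ln(1/\varepsilon))$. The two choices in (11) are now $\mathcal O(1/\eta_k)$ and $\tilde{\mathcal O}(\eta_k^{-1/2})$, and summing them proves the claim. □

## 5 Conclusion

The outer analysis of **Sm-AL** reduces to the lower bound (6) and the weak duality bound (4). Together they control the multipliers and the dual gaps, and the primal rates follow from the update rule. This recovers the complexity guarantees of [17] for both penalty regimes without analyzing any smoothed dual problem. It also shows that the exponent $3/2$ stems from a worst-case smoothness constant that the inner solver can avoid.

## Appendix

### Proof of Lemma 4

Part (i) follows the argument of Beck and Teboulle [3]. Part (ii) adapts the standard constant-momentum argument [2, Ch. 10]; see [5] for related results on inexact strong convexity.

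Let $\hat y$ minimize $h$ over $\mathcal X$. The point $y_{j+1}$ minimizes over $\mathcal X$ the $L$-strongly convex function

$$Q(u)=h(z_j)+\nabla h(z_j)^\top(u-z_j)+\tfrac L2\|u-z_j\|^2.$$

Smoothness on $\mathcal Y$ gives $h(y_{j+1})\le Q(y_{j+1})$, and convexity gives $Q(u)\le h(u)+\frac L2\|u-z_j\|^2$. Hence

$$\Delta_{j+1}+\tfrac L2\|u-y_{j+1}\|^2\le h(u)-h(\hat y)+\tfrac L2\|u-z_j\|^2\qquad\forall u\in\mathcal X.\tag{13}$$

(i) Let $u_j=y_j+(\hat y-y_j)/t_j$, so that $h(u_j)-h(\hat y)\le(1-1/t_j)\Delta_j$. The recursions give

$$t_{j+1}(u_{j+1}-z_{j+1})=t_j(u_j-y_{j+1}),\qquad t_{j+1}(t_{j+1}-1)=t_j^2.$$

Multiplying (13) at $u=u_j$ by $t_j^2$ therefore shows that

$$E_j\triangleq t_j(t_j-1)\Delta_j+\tfrac L2t_j^2\|u_j-z_j\|^2$$

is nonincreasing. Thus $t_{M-1}^2\Delta_M\le E_0\le LC_1^2/2$, and the claim follows from $t_{M-1}\ge M/2$.

(ii) Let $s=\frac3{4t}\le\frac1{16}$, $b_j=\hat y-y_j$, $u=y_j+sb_j$ and $v=y_j+\frac1{16}b_j$. Strong convexity of $H$ and $h\le H\le h+\nu$ give

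$$h(v)-h(\hat y)\le\tfrac{15}{16}\Delta_j+\nu-\tfrac{15}{512}\mu\|b_j\|^2.$$

Since $u=(1-16s)y_j+16sv$, convexity of $h$ yields

$$h(u)-h(\hat y)\le(1-s)\Delta_j+16s\nu-\tfrac{15}{32}\mu s\|b_j\|^2.\tag{14}$$

Put $y_{-1}=y_0$, $r_j=sb_j-(1-s)(y_j-y_{j-1})$ and $\sigma=\gamma_j/(1-s)$. Then

$$u-y_{j+1}=r_{j+1},\qquad u-z_j=\sigma r_j+(1-\sigma)sb_j.$$

Moreover $1-\frac5{4t}\le\sigma\le1-s$, because

$$(1-s)\big(1-\tfrac5{4t}\big)\le\big(1-\tfrac1t\big)^2\le\tfrac{t-1}{t+1}\le1-2s\le(1-s)^2.$$

By convexity of $\|\cdot\|^2$ and $L=\mu t^2$,

$$\tfrac L2\|u-z_j\|^2\le(1-s)\tfrac L2\|r_j\|^2+\tfrac{15}{32}\mu s\|b_j\|^2.\tag{15}$$

Inserting (14) and (15) into (13) shows that $F_j\triangleq\Delta_j+\frac L2\|r_j\|^2$ satisfies $F_{j+1}\le(1-s)F_j+16s\nu$. Since $F_0\le\Delta_0+\mu C_1^2$, we get

$$\Delta_M\le(1-s)^M(\Delta_0+\mu C_1^2)+16\nu.$$

Finally, $(1-1/t)^{2/3}\ge\exp\big(-\frac{2}{3(t-1)}\big)\ge1-\frac2{3(t-1)}\ge1-s$ for $t\ge9$. □
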